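# HOW MANY TEST INTEGRANDS DETERMINE THE STATE? OPTIMAL ORDERS FOR CONTROLS WITH OSCILLATIONS AND CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation by Young or DiPerna–Majda measures sees a control $u$ only through integrals $\int h(t,u(t))\,\mathrm dt$. We ask how accurately $N$ such integrals, chosen in the best way, determine the terminal state of $y'=c(t,y,u)+d(t,u)$ for $u$ in a ball of $L^p$. Let $c$ be smooth in $y$, and let $c$ and $d$ grow at most like $|u|^{\gamma p}$ and $|u|^{\delta p}$, where $0<\gamma\le\delta\le1$ and $\gamma<1$. Then the accuracy $N^{-\min(1,\,2-\delta-\gamma/2)}$ is attainable, with an extra factor $(\log\log N)^{\gamma/2}$ if $2\delta+\gamma=2$. The power of $N$ is optimal for every autonomous system whose Lie brackets have maximal growth at the initial state. For $\delta=1$, explicit integrands give the order $N^{-(1-\gamma/2)}$, while piecewise constant ones give only $N^{-(1-\gamma)}$ for such systems. For autonomous systems with $\gamma=1$ and asymptotically noncommuting fields, no space of Carathéodory integrands, of any dimension, makes the terminal state extend continuously.

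**Key words.** Optimal control, relaxation, Young measures, DiPerna–Majda measures, widths, optimal recovery, Lie brackets.

**AMS subject classification.** 49J45, 49N25, 41A46, 65K10.

## 1 Motivation – examples

Kružík and Roubíček [12] relax optimal control problems governed by
$$y'=c(t,y,u)+d(t,u),\qquad y(0)=y_0,\qquad u\in L^p(0,1;\mathbb R^m),\tag{1}$$
using the measures of DiPerna and Majda [6]. The term $d$ may have the critical growth $|u|^p$, so that concentrations make the state jump, whereas $c$ must grow more slowly. Their discretization comes from projecting the test integrands $h(t,s)$ onto a finite-dimensional space of functions that are piecewise constant in $t$. It retains only finitely many integrals of the control.

This paper asks which $N$ integrands one should retain, and how much they say about the state. When the growth is strong, piecewise constant integrands turn out to lose a power of $N$. The optimal ones are nonlocal in time, and they examine fine time scales only where the control is large. We also take up a remark in [12, Section 3] that critical growth of $c$ would require discontinuous integrands and a finer convex envelope. For smooth autonomous systems with a recession function, finer envelopes of this kind do not help with continuity: if one of them works for all initial states, then DiPerna–Majda measures already do.

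Particular families of test integrands have been studied by Roubíček [17], by Mataché, Roubíček and Schwab [14] (higher-order approximations), and by Claeys, Henrion and Kružík [2] (polynomial moments). We know of no result that optimizes over all families. The nearest questions concern the information about a Brownian path needed to find its iterated integrals (Clark and Cameron [3], Dickinson [5]), and the information about an unknown right-hand side needed to solve an initial-value problem (Kacewicz [9]). The role of commuting fields in impulse control is classical; see Bressan and Rampazzo [1] and Miller [15]. It is also known that DiPerna–Majda measures can be too coarse under critical growth; see Kampschulte [10] for a finer, space-time relaxation. Our negative result covers all spaces of test integrands at once.

We begin with two examples. In both, $y(0)=0$, and $e_N$ denotes the smallest worst-case uncertainty in $y(1)$ left by $N$ integrands when $\|u\|_{L^p}\le1$.

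**1.1 Example.** Let $p=1$, $0<\gamma\le1$, and
$$y_1'=u,\qquad y_2'=y_1|u|^\gamma.\tag{2}$$
For $\gamma<1$, knowing the whole distribution of $u$ on each of $N$ equal intervals leaves an uncertainty of order $N^{-(1-\gamma)}$. In contrast,
$$e_N\asymp N^{-(1-\gamma/2)}.$$
The exponent tends to $1/2$ as $\gamma\to1$. Nevertheless, for $\gamma=1$ the numbers $e_N$ do not tend to zero.

**1.2 Example.** Consider the Brockett integrator
$$y_1'=u_1,\qquad y_2'=u_2,\qquad y_3'=y_1u_2-y_2u_1.\tag{3}$$
Here $e_N\asymp N^{-1}$ for $p>3/2$, and $e_N\asymp N^{-(2-3/(2p))}$ for $1<p<3/2$. Since the system is linear in $u$, one might expect integrands linear in $u$ to be optimal. For $1<p<2$ they are not: they cannot do better than $N^{-(3/2-1/p)}$.

Section 2 collects notation and two known tools, and Section 3 states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats critical growth. Section 7 returns to the relaxed problem and to the examples.

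## 2 Test integrands in brief

Fix $1\le p<\infty$ and $\rho>0$. Let $B_\rho$ be the closed ball of radius $\rho$ in $L^p(0,1;\mathbb R^m)$, and put $\omega(s)=1+|s|^p$. We write $\mathrm{Car}^p$ for the space of Carathéodory functions $h:(0,1)\times\mathbb R^m\to\mathbb R$ for which
$$\|h\|:=\inf\big\{\|\alpha\|_{L^1}+\beta;\ \beta\ge0,\ |h(t,s)|\le\alpha(t)+\beta\omega(s)\ \text{for a.a. }t\text{ and all }s\big\}$$
is finite. Integrands that agree for a.a. $t$ are identified. This norm is equivalent to the one in [12, 17]. We set
$$\langle u,h\rangle:=\int_0^1h(t,u(t))\,\mathrm dt,\qquad\text{so that}\quad|\langle u,h\rangle|\le(1+\rho^p)\|h\|\quad\text{for }u\in B_\rho.\tag{4}$$

For a linear subspace $H\subset\mathrm{Car}^p$, formula (4) maps $B_\rho$ into $H^*$. The weak\* closure $Y_{H,\rho}$ of the image is a compact set of *generalized Young functionals* [17]. Let $\overline{\mathbb R^m}$ be the compactification of $\mathbb R^m$ by a sphere, and let $\Upsilon=\{w\omega;\ w\in C(\overline{\mathbb R^m})\}$. The choice $H=C([0,1])\otimes\Upsilon$ gives the compact metrizable set $\mathrm{DM}_\rho$ of *DiPerna–Majda measures*.

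The letter $C$ denotes constants that may depend on the data but not on $N$ or other discretization parameters. The $\ell_q$-norm of a vector is $|\cdot|_q$. Our first tool is due to Kashin [11] and to Garnaev and Gluskin [8].

**2.1 Theorem.** *For every $D\in\mathbb N$ and every real $k>0$ there is a subspace $V\subset\mathbb R^D$ with $\dim V\le k$ such that*
$$\min_{\tilde x\in V}|x-\tilde x|_\infty\le C\Big(\frac{\log(2+D/k)}{k}\Big)^{1/2}|x|_2\qquad\text{for all }x\in\mathbb R^D.$$

The cases $k<1$ and $k\ge D$ are trivial; including them saves us from rounding. The second tool is Lyapunov's convexity theorem in the form of Dvoretzky, Wald and Wolfowitz [7].

**2.2 Theorem.** *Let $\nu_1,\dots,\nu_q\ge0$ be measurable functions on $(0,1)$ with sum $1$, and let $S\subset L^1(0,1)$ be a finite-dimensional subspace. Then there is a measurable partition $E_1,\dots,E_q$ of $(0,1)$ with $\int_{E_j}g\,\mathrm dt=\int_0^1\nu_jg\,\mathrm dt$ for all $g\in S$ and all $j$.*

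## 3 Control systems and the main results

Let $c:(0,1)\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $d:(0,1)\times\mathbb R^m\to\mathbb R^n$ be Carathéodory functions with $c(t,\cdot,s)\in C^{3n+2}$. We assume that, for some $0<\gamma\le\delta\le1$,
$$|\partial_r^jc(t,r,s)|\le C\omega(s)^\gamma\quad(|j|\le3n+2),\qquad|d(t,s)|\le C\omega(s)^\delta.\tag{5}$$
The growth considered in [12] is $\gamma<1=\delta$. We require more smoothness in $r$ than [12] does, and none in $t$ or $s$. If the states belonging to $B_\rho$ are uniformly bounded, it suffices that (5) hold locally in $r$, because $c$ can be multiplied by a cut-off function.

Write $F=c+d$, and let $y_u$ be the solution of (1). Define
$$e(H):=\sup\big\{|y_u(1)-y_v(1)|;\ u,v\in B_\rho,\ \langle u,h\rangle=\langle v,h\rangle\ \ \forall h\in H\big\},\qquad e_N:=\inf_{\dim H\le N}e(H).$$
The space $H\subset\mathrm{Car}^p$ may depend on the system but, as in any relaxation, not on the control. Up to a factor $2$, $e(H)$ is the least worst-case error of any rule that computes $y_u(1)$ from the moments $\langle u,h\rangle$. Running costs are covered by adding a component to $y$.

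If $c$ and $d$ do not depend on $t$, we call the system *autonomous* and put
$$X_s:=F(\cdot,s)-F(\cdot,0),\qquad[X,Y]:=DY\,X-DX\,Y.$$
If $\omega(s)\le R\le R'$ and $\omega(s')\le R'$, then (5) gives
$$\|[X_s,X_{s'}]\|_{C^1(\mathbb R^n)}\le C\big(R^\gamma R'^\delta+R^\delta R'^\gamma\big)\le CR^\gamma R'^\delta.\tag{6}$$
We say that the brackets have *maximal growth* if there are $b_0>0$ and $R_0\ge1$ such that, whenever $R_0\le R\le R'$,
$$|[X_s,X_{s'}](y_0)|\ge b_0R^\gamma R'^\delta\quad\text{for some }s,s'\text{ with }\omega(s)\le R,\ \omega(s')\le R'.\tag{7}$$

**3.1 Theorem.** *Let (5) hold with $\gamma<1$, and put $\kappa=\min(1,\,2-\delta-\gamma/2)$.*

1. *If $2\delta+\gamma\ne2$, then $e_N\le CN^{-\kappa}$. If $2\delta+\gamma=2$, then $e_N\le CN^{-1}(\log\log(N+16))^{\gamma/2}$.*
2. *If the system is autonomous and satisfies (7), then $e_N\ge C^{-1}N^{-\kappa}$.*

We do not know whether the iterated logarithm is needed on the line $2\delta+\gamma=2$.

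For comparison, let $\mathcal T$ be a partition of $[0,1]$ into $N$ intervals. Let $H_{\mathcal T}$ consist of all $h\in\mathrm{Car}^p$ that are independent of $t$ on each interval. This infinite-dimensional space contains the range of the projector of [12] on $\mathcal T$, however fine the mesh in $s$.

**3.2 Proposition.** *Let the system be autonomous and satisfy (5) and (7) with $\gamma<1<\gamma+\delta$. Then $e(H_{\mathcal T})\ge C^{-1}N^{-(2-\delta-\gamma)}$ for all large $N$ and all $\mathcal T$. The equidistant partition attains this order.*

The next theorem concerns critical growth, $\gamma=1$.

**3.3 Theorem.** *Let $F=F(r,s)$ be continuous and of class $C^2$ in $r$, with*
$$|\partial_r^jF(r,s)|\le C\omega(s)\qquad(|j|\le2).\tag{8}$$
*Consider the condition*
$$\lim_{|s|,|s'|\to\infty}\frac{[X_s,X_{s'}](r)}{\omega(s)\,\omega(s')}=0.\tag{9}$$

1. *If (9) fails at $r=y_0$, then $\inf_Ne_N>0$. Moreover, there is no subspace $H\subset\mathrm{Car}^p$ for which $u\mapsto y_u(1)$ extends continuously to $Y_{H,\rho}$.*
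2. *If (9) holds and $F(r,\cdot)\in\Upsilon^n$ for every $r$, then $u\mapsto y_u(1)$ extends continuously to $\mathrm{DM}_\rho$.*

All three proofs use the following standard variation formulas. Let $f^0,f^1:(0,1)\times\mathbb R^n\to\mathbb R^n$ be Carathéodory fields whose $C^2$-norms in $r$ are integrable in $t$. For $\theta\in[0,1]$, put $f^\theta=(1-\theta)f^0+\theta f^1$ and define $y^\theta$ and $\Psi^\theta$ by
$$(y^\theta)'=f^\theta(t,y^\theta),\quad y^\theta(0)=y_0,\qquad(\Psi^\theta)'=-\Psi^\theta Df^\theta(t,y^\theta),\quad\Psi^\theta(1)=I.$$

**3.4 Lemma.** *With $G(t,r)=\int_0^t(f^1-f^0)(t',r)\,\mathrm dt'$, we have*
$$y^1(1)-y^0(1)=\int_0^1\!\!\int_0^1\Psi^\theta(t)\,(f^1-f^0)(t,y^\theta(t))\,\mathrm dt\,\mathrm d\theta,\tag{10}$$
$$y^1(1)-y^0(1)=\int_0^1\Big(G(1,y^\theta(1))-\int_0^1\Psi^\theta(t)\,[f^\theta(t,\cdot),G(t,\cdot)](y^\theta(t))\,\mathrm dt\Big)\mathrm d\theta.\tag{11}$$

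*Proof.* The derivative $z=\partial_\theta y^\theta$ solves $z'=Df^\theta z+f^1-f^0$ with $z(0)=0$, the fields being evaluated along $y^\theta$. Hence $(\Psi^\theta z)'=\Psi^\theta(f^1-f^0)$, which gives (10). Formula (11) then follows from
$$\big(\Psi^\theta G(t,y^\theta)\big)'=\Psi^\theta\big(f^1-f^0+[f^\theta,G]\big).\qquad\square$$

## 4 Approximation of Hamiltonians

By (10), it is enough to approximate the Hamiltonians $\lambda(t)\cdot F(t,y(t),s)$ in $\mathrm{Car}^p$, where $\lambda$ is an adjoint state. We will expand them into products $g(t)\varphi(t,s)$, in which $\varphi$ is known and $g$ is an unknown Sobolev function.

For $a,b\in(0,1]$ and real $N>0$, put $\kappa(a,b)=\min(1,\,2-a-b/2)$ and
$$\varepsilon_N(a,b)=\begin{cases}N^{-1}(\log\log(N+16))^{b/2}&\text{if }2a+b=2\text{ and }b<1,\\ N^{-\kappa(a,b)}&\text{otherwise.}\end{cases}$$
The approximation results we need are the following.

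**4.1 Proposition.** *Let $(a,b)\ne(1,1)$, and let $\varphi$ be a Carathéodory function with $|\varphi|\le\omega^b$. For every $N>0$ there is a subspace $H\subset\mathrm{Car}^p$ with $\dim H\le CN$ such that*
$$\operatorname{dist}(g\varphi,H)\le C\varepsilon_N(a,b)\,\|g\|_{W^{1,1/a}}\qquad\text{for all }g\in W^{1,1/a}(0,1).$$
*The constant depends only on $a$ and $b$.*

**4.2 Proposition.** *Let $0<\gamma<1$. For $(a,b)=(1,\gamma)$ and for $(a,b)=(\gamma,1)$, spaces as in Proposition 4.1, with $N^{-(1-\gamma/2)}$ in place of $\varepsilon_N(a,b)$, can be constructed explicitly, without Theorem 2.1. In the second case they consist of products $\psi\varphi$ with $\psi\in C([0,1])$.*

We follow Maiorov's method [13] of treating one dyadic scale at a time. The additional idea is to use the two parts of the norm of $\mathrm{Car}^p$ on different ranges of $s$. A peak of $g$ is ignored where $\omega(s)$ is small, and the error is charged to $\alpha$. It is approximated from a Kashin subspace where $\omega(s)$ is large, and the error is charged to $\beta$. The dividing level depends on the height of the peak. For related finite-dimensional problems, on widths of intersections of balls, see Vasil'eva [18].

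**4.3 Lemma.** *Let $1/2\le a\le1$, $0<b\le1$, $|\varphi|\le\omega^b$, $2\le M\in\mathbb N$ and $0<k\le M$. Put $L=\lceil\frac12\log_2M\rceil$. Let $D=ML$ if $2a+b=2$ and $b<1$, and let $D=M$ otherwise. Put*
$$\Theta=\Big(\frac Mk\log\Big(2+\frac Dk\Big)\Big)^{1/2}.$$
*There is a subspace $H$ with $\dim H\le2k$ such that*
$$\operatorname{dist}(x\varphi,H)\le CM^{1-\kappa(a,b)}\,\Theta^b$$
*for every step function $x$ on $M$ equal intervals with $\|x\|_{L^{1/a}}\le1$.*

*Proof.* We identify step functions with their vectors of values. If $(a,b)=(1/2,1)$, then $|x|_2\le\sqrt M$, and Theorem 2.1 gives the claim with $H=V\varphi$. We exclude this case from now on.

Put $\mu=2a+b-2$, so that $1-\kappa(a,b)=\mu^+/2$. Put $q_i=|x_i|^{1/(2a)}$. Then
$$\sum_iq_i^2\le M,\qquad q_i\le\sqrt M\le2^L.$$
Piecewise affine functions of $\log_2(\omega/\Theta)$ provide a continuous partition of unity $\chi_0,\dots,\chi_L$ on $\mathbb R^m$ with the following property. On the support of $\chi_l$ we have $\omega\le2^{l+1}\Theta$ if $l<L$, and $\omega\ge2^{l-1}\Theta$ if $l>0$.

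Let $x^l_i=x_i$ if $q_i\le2^l$, and $x^l_i=0$ otherwise. Since $x^L=x$,
$$x\varphi=x^0\chi_0\varphi+\sum_{l=0}^{L-1}(x-x^l)\chi_l\varphi+\sum_{l=1}^Lx^l\chi_l\varphi.\tag{12}$$

The first term is bounded pointwise by $(2\Theta)^b$. On the $i$-th interval, the second term vanishes unless $\omega\le2q_i\Theta$. It is therefore bounded there by $|x_i|(2q_i\Theta)^b=(2\Theta)^bq_i^{2+\mu}$. Furthermore,
$$\frac1M\sum_iq_i^{2+\mu}\le M^{\mu^+/2},$$
by $q_i\le\sqrt M$ if $\mu\ge0$ and by Jensen's inequality if $\mu<0$. Thus the first two terms of (12) have norm at most $CM^{\mu^+/2}\Theta^b$.

It remains to approximate the third term. For $l\ge1$ we have $\chi_l|\varphi|\le(2^{l-1}\Theta)^{b-1}\chi_l\,\omega$. Hence, for arbitrary step functions $\tilde x^l$,
$$\Big\|\sum_{l=1}^L(x^l-\tilde x^l)\chi_l\varphi\Big\|\le2\Theta^{b-1}\max_{1\le l\le L}2^{l(b-1)}|x^l-\tilde x^l|_\infty.\tag{13}$$

Suppose first that $\mu\ne0$. Let $l_*=L$ if $\mu>0$ and $l_*=0$ if $\mu<0$, and put $n_l=1+|l-l_*|$. Take $V_l\subset\mathbb R^M$ from Theorem 2.1 with parameter $k/n_l^2$, and let $H=\sum_{l=1}^LV_l\chi_l\varphi$. Then $\dim H\le2k$. Since $a\ge1/2$,
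$$|x^l|_2^2=\sum_{q_i\le2^l}q_i^{4a}\le2^{l(4a-2)}M.$$
So some $\tilde x^l\in V_l$ satisfies $|x^l-\tilde x^l|_\infty\le Cn_l^2\,2^{l(2a-1)}\Theta$. The right-hand side of (13) is then at most
$$C\Theta^b\max_ln_l^2\,2^{l\mu}\le C\Theta^b\,2^{l_*\mu}\le C\Theta^bM^{\mu^+/2}.$$

Now suppose that $\mu=0$, so that $b<1$. We treat all levels together. The vector $\xi=(2^{l(b-1)}x_i^l)_{i,l}\in\mathbb R^{ML}$ satisfies
$$|\xi|_2^2\le\sum_{q_i>0}q_i^{4a}\sum_{l:\,2^l\ge q_i}2^{2l(b-1)}\le C\sum_iq_i^{4a+2b-2}=C\sum_iq_i^2\le CM.$$
Take $V\subset\mathbb R^{ML}$ from Theorem 2.1 with parameter $k$, and let
$$H=\Big\{\sum_{l=1}^L2^{l(1-b)}\tilde\xi_{\cdot,l}\,\chi_l\varphi;\ \tilde\xi\in V\Big\}.$$
Some $\tilde\xi\in V$ satisfies $|\xi-\tilde\xi|_\infty\le C\Theta$, and (13) gives the bound $C\Theta^b$. $\square$

*Proof of Proposition 4.1.* If $a<1/2$, then $W^{1,1/a}\subset W^{1,2}$ and $\varepsilon_N(a,b)=N^{-1}=\varepsilon_N(1/2,b)$. If $N<1$, then $H=\{0\}$ will do, because $\|g\varphi\|\le\|g\|_{L^\infty}$. We may therefore assume that $a\ge1/2$, $N\ge1$ and $\|g\|_{W^{1,1/a}}\le1$.

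Put $M_j=2^j\lceil N\rceil$, and let $Q_j$ be the averaging operator on $M_j$ equal intervals. Set $g_0=Q_0g$ and $g_j=Q_jg-Q_{j-1}g$. By continuity of $g$ and Poincaré's inequality,
$$g=\sum_{j\ge0}g_j\ \text{ uniformly},\qquad\|g_j\|_{L^{1/a}}\le C/M_j\quad(j\ge1).\tag{14}$$
Let $V_0$ be the range of $Q_0$. Take $H_j$ from Lemma 4.3 with $M=M_j$ and $k=N/j^2$, and let $H=V_0\varphi+\sum_{j\ge1}H_j$. Only finitely many $H_j$ are nonzero, and $\dim H\le CN$.

The number $\Theta_j$ from the lemma satisfies $\Theta_j^2\le C2^jj^3$, with an extra factor $\log\log(N+16)$ if $2a+b=2$ and $b<1$. Therefore
$$\operatorname{dist}(g\varphi,H)\le C\sum_{j\ge1}M_j^{-\kappa(a,b)}\Theta_j^b\le C\varepsilon_N(a,b)\sum_{j\ge1}j^{3/2}\,2^{-j(\kappa(a,b)-b/2)}.$$
The series converges because $a+b<2$ and $b\le1$ imply $\kappa(a,b)>b/2$. $\square$

*Proof of Proposition 4.2.* Again let $N\ge1$ and $\|g\|_{W^{1,1/a}}\le1$, and use (14). We replace the Kashin subspaces by spaces built from polynomials over finite fields, as in DeVore [4].

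Suppose that $N\ge4j^2$. Let $P$ be the largest prime not exceeding $\sqrt N/j$; by Bertrand's postulate, $P\ge\sqrt N/(2j)$. Let $K$ be the least integer with $P^{K+1}\ge M_j$. Since $N\le4j^2P^2$, we have $K\le\log M_j/\log P\le Cj$.

Label the $M_j$ intervals by distinct polynomials $\pi_i$ over $\mathbb F_P$ of degree at most $K$. For $\xi,\xi'\in\mathbb F_P$, let $\psi_{\xi,\xi'}$ be the indicator of the union of the intervals with $\pi_i(\xi)=\xi'$. Let $V_j$ be the span of these $P^2\le N/j^2$ functions.

The function $P^{-1}\sum_\xi\psi_{\xi,\pi_i(\xi)}$ equals $1$ on the $i$-th interval. Elsewhere it lies in $[0,K/P]$, since two distinct labels agree at no more than $K$ points. Hence every step function $x$ on the $M_j$ intervals satisfies
$$\min_{\tilde x\in V_j}|x-\tilde x|_\infty\le Cj^2N^{-1/2}|x|_1.\tag{15}$$
If $N<4j^2$, then (15) holds with $V_j=\{0\}$.

For $(a,b)=(1,\gamma)$, put $R_j=2^j\sqrt N$ and $\chi_j=\min(1,(\omega/R_j-1)^+)$, and take
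$$H=V_0\varphi+\sum_{j\ge1}V_j\chi_j\varphi.$$
By (14), $|g_j|_1\le C$. Thus
$$\|g_j(1-\chi_j)\varphi\|\le CR_j^\gamma/M_j,\qquad\operatorname{dist}(g_j\chi_j\varphi,H)\le Cj^2N^{-1/2}R_j^{\gamma-1}.$$
Both bounds are at most $Cj^22^{-j(1-\gamma)}N^{-(1-\gamma/2)}$, and we can sum over $j$.

For $(a,b)=(\gamma,1)$, suppose that $|x|_{1/\gamma}\le1$. The entries of $x$ exceeding $N^{-\gamma/2}$ in modulus have $\ell_1$-norm at most $N^{(1-\gamma)/2}$. Applying (15) to them, we find that $x$ is within $Cj^2N^{-\gamma/2}$ of $V_j$ in the uniform norm. By (14), $|g_j|_{1/\gamma}\le CM_j^{\gamma-1}$. Summation shows that $g$ is uniformly within $CN^{-(1-\gamma/2)}$ of $V=\sum_{j\ge0}V_j$.

To obtain continuous functions, let $S\psi(t)$ be the mean of $\psi$ over $[(1-\ell)t,(1-\ell)t+\ell]$, where $\ell=N^{-1/(1-\gamma)}$. The operator $S$ does not increase the uniform norm, and $\|g-Sg\|_{L^\infty}\le\ell^{1-\gamma}=1/N$. So $H=(SV)\varphi$ has the required properties. $\square$

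*Proof of Theorem 3.1(1).* Let $u,v\in B_\rho$. Apply (10) to $f^1(t,r)=F(t,r,u(t))$ and $f^0(t,r)=F(t,r,v(t))$. By (5) and Gronwall's inequality, $y=y^\theta$ and each row $\lambda$ of $\Psi^\theta$ satisfy
$$\|y\|_{W^{1,1/\delta}}\le C,\qquad\|\lambda\|_{W^{1,1/\gamma}}\le C.\tag{16}$$
The corresponding component of $y_u(1)-y_v(1)$ is the mean over $\theta$ of
$$\langle u,h_{\lambda,y}\rangle-\langle v,h_{\lambda,y}\rangle,\qquad\text{where }h_{\lambda,y}(t,s):=\lambda(t)\cdot F(t,y(t),s).\tag{17}$$
Hence, by (4),
$$e(H)\le C\sup\{\operatorname{dist}(h_{\lambda,y},H);\ \lambda,y\text{ satisfy (16)}\}.$$

For the part $\lambda\cdot d$, apply Proposition 4.1 to each component of $d$ with $(a,b)=(\gamma,\delta)$. The error is at most $C\varepsilon_N(\gamma,\delta)$, and $\varepsilon_N(\gamma,\delta)\le C\varepsilon_N(\delta,\gamma)$ for $N\ge1$. Indeed, this is clear if $\gamma=\delta$ or $2\gamma+\delta<2$, and in all other cases $\kappa(\gamma,\delta)>\kappa(\delta,\gamma)$.

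For the part $\lambda\cdot c$, note that all $y$ in (16) take values in one ball. Multiply $c$ by a smooth cut-off in $r$ that equals $1$ on this ball. Expand the product in a real trigonometric series on a larger cube, ordered by increasing frequency. On the ball this gives
$$c(t,r,s)=\sum_{i\ge1}T_i(r)\varphi_i(t,s),\qquad\|T_i\|_{C^1}\le Ci^{1/n},\qquad|\varphi_i|\le Ci^{-3-2/n}\omega^\gamma,$$
with Carathéodory coefficients $\varphi_i$. By (16), $\|\lambda\,T_i(y)\|_{W^{1,1/\delta}}\le Ci^{1/n}$.

Apply Proposition 4.1 to the components of $\varphi_i$, with $(a,b)=(\delta,\gamma)$ and with $N/i^2$ in place of $N$. The dimensions add up to at most $CN$. The errors add up to at most
$$C\sum_ii^{-3-1/n}\,\varepsilon_{N/i^2}(\delta,\gamma)\le C\varepsilon_N(\delta,\gamma)\sum_ii^{-1-1/n}.$$
We have found $H$ with $\dim H\le CN$ and $e(H)\le C\varepsilon_N(\delta,\gamma)$. Rescaling $N$ by a constant completes the proof. $\square$

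## 5 Controls with equal moments

The lower bounds use controls with only three values $0,s,s'$. We shift the occurrences of $s$ in a way that the test integrands do not register. We then apply $s'$ at the times when the shift has displaced the state. The bracket of the two fields turns this temporary displacement into a permanent one.

Let $F$ be autonomous and satisfy (8), which follows from (5). Fix $s,s'\in\mathbb R^m$ and put $W=[X_{s'},X_s]$. Let $\zeta$ be a measurable function supported in $[0,\tau]$, with $|\zeta|\le1$ and $\int\zeta=0$, and put $Z(t)=\int_0^t\zeta$. Let $A\subset[0,\tau]$ be a measurable set on which $Z\ge0$. Suppose that
$$\tau+\omega(s)\|\zeta\|_{L^1}+\omega(s')|A|\le\varepsilon\le\min(1,\rho^p).\tag{18}$$

**5.1 Lemma.** *Let $H$ be finite-dimensional or of the form $H_{\mathcal T}$, and suppose that*
$$\int_0^1\zeta(t)\big(h(t,s)-h(t,0)\big)\,\mathrm dt=0\qquad\text{for all }h\in H.\tag{19}$$
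*Then, with $C$ depending only on $n$ and the constant in (8),*
$$e(H)\ge\big(C^{-1}|W(y_0)|-C\varepsilon\|W\|_{C^1}\big)\int_AZ\,\mathrm dt-C\omega(s)\Big(\Big|\int_0^1Z\,\mathrm dt\Big|+\varepsilon\|Z\|_{L^1}\Big).\tag{20}$$

*Proof.* Put $\nu^1=\zeta^+/2$, $\nu^0=\zeta^-/2$ and $\nu'=\mathbf 1_A/2$. Write $F_0=F(\cdot,0)$ and
$$f^i=F_0+\nu^iX_s+\nu'X_{s'},\qquad i=0,1.$$
In Lemma 3.4 we then have $G=ZX_s/2$, which vanishes for $t\ge\tau$. So (11) gives
$$y^0(1)-y^1(1)=\frac12\int_0^1\!\!\int_0^\tau Z\,\Psi^\theta\big([F_0,X_s]+\nu'W\big)(y^\theta)\,\mathrm dt\,\mathrm d\theta.$$

Let $\Psi_*$ be the value at $t=0$ of the matrix $\Psi$ belonging to the field $F_0$. Both $\Psi_*$ and its inverse are bounded by $C$. By (18), $\int_0^1\|f^\theta(t,\cdot)-F_0\|_{C^1}\,\mathrm dt\le C\varepsilon$ and $\tau\le\varepsilon$. Gronwall's inequality yields
$$|y^\theta(t)-y_0|+|\Psi^\theta(t)-\Psi_*|\le C\varepsilon\qquad(0\le t\le\tau).$$
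Also $\|[F_0,X_s]\|_{C^1}\le C\omega(s)$. Replacing $y^\theta$ by $y_0$ and $\Psi^\theta$ by $\Psi_*$, we see that $|y^1(1)-y^0(1)|$ is at least the right-hand side of (20).

It remains to pass to ordinary controls. Apply Theorem 2.2 to the weights $(1-\nu^i-\nu',\nu^i,\nu')$. For $S$ take the span of the functions $h(\cdot,0)$, $h(\cdot,s)$, $h(\cdot,s')$ with $h\in H$, together with the indicators of $k$ equal intervals partitioning $(0,1)$. Let $u_k^i$ take the values $0,s,s'$ on the three resulting sets.

Then $u_k^i\in B_\rho$ by (18), and $\langle u_k^1,h\rangle=\langle u_k^0,h\rangle$ for all $h\in H$ by (19). As $k\to\infty$, the indicators of the three sets converge weakly\* in $L^\infty$ to the weights. The equation is affine in these indicators, so $y_{u_k^i}\to y^i$ uniformly. Hence $e(H)\ge|y^1(1)-y^0(1)|$. $\square$

Suppose now that $s,s'$ are chosen by (7). By (6), there is $\varepsilon_0>0$, independent of $R$ and $R'$, such that for $\varepsilon\le\varepsilon_0$ the lemma gives
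$$e(H)\ge C^{-1}R^\gamma R'^\delta\int_AZ\,\mathrm dt-CR\Big(\Big|\int_0^1Z\,\mathrm dt\Big|+\varepsilon\|Z\|_{L^1}\Big).\tag{21}$$

*Proof of Theorem 3.1(2).* Let $\dim H\le N$. Divide $[0,\tau]$ into $M=2N+2$ intervals $I_i$ of length $\ell=\tau/M$. For $z\in\mathbb R^M$, let $\zeta$ equal $z_i$ on the left half of $I_i$ and $-z_i$ on the right half. Then $Z$ has the sign of $z_i$ on $I_i$, and $\int_{I_i}Z=z_i\ell^2/4$.

Once $s$ is chosen, condition (19) and the equation $\sum_iz_i=0$ define a subspace $V\subset\mathbb R^M$ with $\dim V\ge M/2$. For $z\in V$ we have $\int Z=0$. We select $z$ in two ways, both familiar from the theory of widths [16].

*The bound $N^{-1}$.* Take $R=R'=R_0$, and let $z$ be an extreme point of $V\cap[-1,1]^M$. At least $M/2$ of its coordinates have modulus $1$, so $\|Z\|_{L^1}\ge M\ell^2/8$. Let $A$ be the union of the $I_i$ with $z_i>0$. Then $\int_AZ=\|Z\|_{L^1}/2$.

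For small $\tau$, condition (18) holds with $\varepsilon=(1+2R_0)\tau$. If $\tau$ is small enough, independently of $N$, then (21) gives
$$e(H)\ge C^{-1}\|Z\|_{L^1}\ge C^{-1}N^{-1}.$$
This proves the assertion when $2\delta+\gamma\le2$.

*The bound $N^{-(2-\delta-\gamma/2)}$.* Let $2\delta+\gamma>2$. Since $e_N$ is nonincreasing, we may assume that $N$ is large. Take $R=\sqrt M$ and $R'=M$.

The orthogonal projector $\Pi$ onto $V$ has trace at least $M/2$, so $\Pi_{jj}\ge1/2$ for some $j$. Its $j$-th column has $\ell_2$-norm $\Pi_{jj}^{1/2}$ and $\ell_\infty$-norm at least $\Pi_{jj}$. A multiple $z\in V$ of this column therefore satisfies
$$z_i=|z|_\infty=1\ \text{ for some }i,\qquad|z|_2\le\sqrt2,\qquad|z|_1\le\sqrt{2M}.\tag{22}$$
Take $A=I_i$. Then $\omega(s)\|\zeta\|_{L^1}\le\sqrt2\,\tau$ and $\omega(s')|A|\le\tau$. So (18) holds with $\varepsilon=4\tau\le\varepsilon_0$ for a fixed small $\tau$, and (21) yields
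$$e(H)\ge\frac{\tau^2}{M^2}\big(C^{-1}M^{\delta+\gamma/2}-CM\big).$$
Since $\delta+\gamma/2>1$, the assertion follows. $\square$

*Proof of Proposition 3.2.* Fix a small $\tau$. Some open interval $A\subset[0,\tau]$ of length $\ell=\tau/N$ lies in a single interval of $\mathcal T$. Let $\zeta$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Then (19) holds. With $R=R'=N$ and $\varepsilon=3\tau$, estimate (21) gives
$$e(H_{\mathcal T})\ge\ell^2\big(C^{-1}N^{\gamma+\delta}-CN\big),$$
which proves the lower bound.

Now let $\mathcal T$ be equidistant. Let $\bar g$ be the step function that takes the values of $g$ at the left endpoints. On each interval $E$ we have $|g-\bar g|\le N^{a-1}\|g'\|_{L^{1/a}(E)}$. For $a+b\ge1$ this implies
$$\|g-\bar g\|_{L^{1/(1-b)}}\le N^{a+b-2}\|g'\|_{L^{1/a}}.$$
In (17) we may subtract $h_{\bar\lambda,\bar y}\in H_{\mathcal T}$, and
$$|h_{\lambda,y}-h_{\bar\lambda,\bar y}|\le C|\lambda-\bar\lambda|\,\omega^\delta+C|y-\bar y|\,\omega^\gamma.$$
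Hölder's inequality and (16) now bound (17) by $CN^{\gamma+\delta-2}$. $\square$

## 6 Critical growth

Under critical growth, arbitrarily short pulses can have an effect of fixed size. Among sufficiently many such pulses, two must look almost alike to any $N$ integrands.

*Proof of Theorem 3.3(1).* There is $b_0>0$ such that $|W(y_0)|\ge b_0\omega(s)\omega(s')$ for pairs $s,s'$ with $\min(|s|,|s'|)$ arbitrarily large. By (8), $\|W\|_{C^1}\le C\omega(s)\omega(s')$. We can therefore fix $\varepsilon\le\min(1,\rho^p)$ such that, for all these pairs, the coefficient of $\int_AZ$ in (20) is at least $C^{-1}\omega(s)\omega(s')$.

Let $H$ be spanned by $h_1,\dots,h_N$, and put $M=5^{N+1}+1$. Starting from $t=0$, place consecutive intervals $I_1,J_1,\dots,I_M,J_M$ with
$$|I_k|=\frac{\varepsilon}{4\omega(s)},\qquad|J_k|=\frac{\varepsilon}{4\omega(s')}.$$
Their total length $\tau$ tends to $0$ as $|s|,|s'|\to\infty$, so we may assume that $\tau\le\varepsilon/4$. Define
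$$w_k=\Big(1,\Big(\int_{I_k}\big(h_l(t,s)-h_l(t,0)\big)\,\mathrm dt\Big)_{l=1}^N\Big)\in\mathbb R^{N+1}.$$

Give the span of these vectors the norm whose unit ball is the convex hull of $\pm w_1,\dots,\pm w_M$. By comparison of volumes, this ball contains at most $5^{N+1}$ points with mutual distances greater than $1/2$. Hence there are $i<j$ and $x\in\mathbb R^M$ with
$$w_i-w_j=\sum_kx_kw_k,\qquad|x|_1\le\tfrac12.$$
Put $z=(\mathbf e_i-\mathbf e_j-x)/2$, where $\mathbf e_k$ are the coordinate vectors. Then
$$\sum_kz_kw_k=0,\qquad|z|_\infty\le1,\qquad|z|_1\le\tfrac54,\qquad z_1+\dots+z_i\ge\tfrac14.$$

Take $\zeta=\sum_kz_k\mathbf 1_{I_k}$ and $A=J_i$. All hypotheses of Lemma 5.1 hold, and
$$\int_AZ\,\mathrm dt\ge\frac{\varepsilon^2}{64\,\omega(s)\omega(s')},\qquad\omega(s)\|Z\|_{L^1}\le\tau.$$
Thus $e(H)\ge C^{-1}\varepsilon^2-C\tau$. Letting $\tau\to0$, we obtain $e_N\ge C^{-1}\varepsilon^2$ for every $N$.

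Finally, let $H$ be arbitrary, and suppose that $u\mapsto y_u(1)$ extends continuously to $Y_{H,\rho}$. This set is compact, so the extension is uniformly continuous for the weak\* uniformity. For each $\epsilon>0$ there are then finitely many $h\in H$ whose span $H'$ satisfies $e(H')\le\epsilon$. This contradicts $\inf_Ne_N>0$. $\square$

The second part is a version, for DiPerna–Majda measures, of the commutative theory in [1, 15].

*Proof of Theorem 3.3(2).* The set $\mathrm{DM}_\rho$ is compact and metrizable, and the terminal states are bounded. It therefore suffices to show that $y_{u_k}(1)-y_{v_k}(1)\to0$ whenever $u_k,v_k\in B_\rho$ have the same limit in $\mathrm{DM}_\rho$.

For such sequences, $\omega(u_k)\,\mathrm dt$ and $\omega(v_k)\,\mathrm dt$ converge weakly\* to one measure $\sigma$. If $t=1$ or $t$ is not an atom of $\sigma$, then
$$\int_0^t\big(\varphi(u_k)-\varphi(v_k)\big)\,\mathrm dt'\to0\qquad\text{for all }\varphi\in\Upsilon.\tag{23}$$

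We use (11) for the fields $F(\cdot,u_k(t))$ and $F(\cdot,v_k(t))$. The matrices $\Psi^\theta$ are uniformly bounded, and all $y^\theta$ stay in one closed ball $K$. Choose a continuous, compactly supported $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $|s|\le R$. The splitting $F=\chi F+(1-\chi)F$ induces splittings $f^\theta=f^\flat+f^\sharp$ and $G=G^\flat+G^\sharp$.

The fields $G^\flat(t,\cdot)$ and $G^\sharp(t,\cdot)$ are bounded in $C^2$, uniformly in $t$ and $k$. By (23) and the Arzelà–Ascoli theorem, they tend to zero in $C^1(K)$ for $t=1$ and for a.a. $t$. For $G^\flat$ the convergence is uniform in $t$, because $G^\flat$ is Lipschitz in $t$ with values in $C^1(K)$, uniformly in $k$. Now write
$$[f^\theta,G]=[f^\theta,G^\flat]+[f^\flat,G^\sharp]+[f^\sharp,G^\sharp].$$

The boundary term in (11) tends to zero. So does the contribution of the first bracket, by the uniform convergence of $G^\flat$. The contribution of the second tends to zero by dominated convergence, since $f^\flat$ is bounded in $C^1$. The contribution of the third is at most
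$$C\sup_{r\in K,\ |s|,|s'|\ge R}\frac{|[F(\cdot,s),F(\cdot,s')](r)|}{\omega(s)\,\omega(s')},$$
with $C$ independent of $R$.

The bracket in this quotient differs from $[X_s,X_{s'}]$ by $O(\omega(s)+\omega(s'))$, and the quotient is uniformly Lipschitz in $r$. By (9), the supremum tends to zero as $R\to\infty$. $\square$

## 7 The relaxed problem and the examples

For the growth considered in [12], the optimal integrands can be chosen so that they act on DiPerna–Majda measures. Consider the cost $\Phi(u)=f(y_u(1))$, where $f$ is locally Lipschitz and any running cost has been included in the state.

**7.1 Corollary.** *Let (5) hold with $\gamma<1=\delta$, and let $d/\omega$ extend continuously to $[0,1]\times\overline{\mathbb R^m}$. Then $\Phi$ has a continuous extension $\bar\Phi$ to $\mathrm{DM}_\rho$. For every $N$, the construction of Proposition 4.2 yields $N$ integrands whose moments define a continuous affine map $\mathcal M_N:\mathrm{DM}_\rho\to\mathbb R^N$ with*
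$$\mathcal M_N\eta=\mathcal M_N\tilde\eta\quad\Longrightarrow\quad|\bar\Phi(\eta)-\bar\Phi(\tilde\eta)|\le CN^{-(1-\gamma/2)}.$$

The existence of $\bar\Phi$ is known from [12]; the estimate is the new part.

*Proof.* Use Proposition 4.2 in place of Proposition 4.1 in the proof of Theorem 3.1(1). Each resulting basis integrand $h_i$ is of one of two kinds. Either $h_i/\omega$ is continuous on $[0,1]\times\overline{\mathbb R^m}$, or $|h_i|\le C\omega^\gamma$. In the second case, $h_i(\cdot,u)$ is uniformly integrable over $u\in B_\rho$, and its integrals converge to the pairing with the Young measure determined by $\eta$; see [12, Section 2]. In both cases the moment extends to a continuous affine function on $\mathrm{DM}_\rho$.

The Hamiltonians in (17) form a bounded set in $\mathrm{Car}^p$. Their approximants therefore form a bounded set in a finite-dimensional space. Hence, with a constant $C_N$ depending on $N$,
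$$|\Phi(u)-\Phi(v)|\le CN^{-(1-\gamma/2)}+C_N\max_i|\langle u,h_i\rangle-\langle v,h_i\rangle|\qquad(u,v\in B_\rho).$$
Since $N$ is arbitrary, $\Phi$ extends continuously. Passing to the limit along generating sequences gives the estimate. $\square$

Thus one can choose an arbitrary measure in each fibre of $\mathcal M_N$ and minimize over the compact convex set $\mathcal M_N(\mathrm{DM}_\rho)\subset\mathbb R^N$. The infimum so obtained differs from $\min_{\mathrm{DM}_\rho}\bar\Phi$ by $O(N^{-(1-\gamma/2)})$. This is a statement about the number of variables. We make no claim about the computational cost of the reduced problem.

It remains to verify the examples. In both, the states belonging to $B_\rho$ are bounded, so a cut-off in $r$ is permitted.

In Example 1.1 we have $c=(0,r_1|s|^\gamma)$, $d=(s,0)$ and $\delta=1$, and
$$[X_s,X_{s'}]=\big(0,\ s|s'|^\gamma-s'|s|^\gamma\big).$$
The choice $s=1-R$, $s'=R'-1$ gives (7) with $R_0=2$. For $\gamma<1$ the stated orders follow from Theorem 3.1 and Proposition 3.2. For $\gamma=1$ the same choice violates (9), and Theorem 3.3 applies.

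In Example 1.2 we take $d=0$ and $\gamma=\delta=1/p$. Since
$$[X_s,X_{s'}]=\big(0,\ 0,\ 2(s_1s_2'-s_2s_1')\big),$$
condition (7) holds with orthogonal $s$ and $s'$. Theorem 3.1 gives $\kappa=\min(1,\,2-3/(2p))$, and the borderline case is $p=3/2$.

Finally, let $1<p<2$, and let $H$ be spanned by $N$ integrands of the form $g_l(t)\cdot s$. Construct $\zeta$ and $A$ as for (22), with $\tau=1$ and with $\zeta$ orthogonal to the first components of the $g_l$. Then $\|\zeta\|_{L^p}\le\|\zeta\|_{L^2}\le\sqrt{2/M}$. The controls
$$u^\pm=\tfrac13\big(\pm\sqrt M\,\zeta,\ M^{1/p}\mathbf 1_A\big)$$
therefore belong to $B_1$ and have the same moments. For them, $y_1(1)=0$ and
$$y_3(1)=2\int_0^1y_1u_2\,\mathrm dt=\pm\tfrac1{18}M^{-(3/2-1/p)}.$$
Since $3/2-1/p<\kappa$, every choice of linear integrands loses a power of $N$ against the best nonlinear ones.
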